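\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Incentive Dimension and the Sample Complexity of Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize, up to factors polylogarithmic in $1/\eps$, how many sampled agents are needed to learn an $\eps$-optimal contract from any class that is closed under mixing with linear contracts. Let $d(\nu)$ be the logarithm of the largest number of actions of a single agent that the class can incentivize with margin $\nu$. Then the sample complexity is $\eps^{-2}\sup_{\nu\gtrsim\eps^2}\nu\,d(\nu)$, and it is attained by Empirical Utility Maximization followed by a small concession to the agent. This holds although uniform convergence fails for every such class other than the linear contracts. As consequences, a commission with one bonus is as easy to learn as a linear contract, while a second bonus raises the sample complexity to $\Theta((\ln m+\ln(1/\delta))/\eps^2)$ for $m$ outcomes, which is nearly enough to learn all monotone contracts. For the classical contracts under which both parties' payoffs increase with the reward, we determine the exact rate, $\Theta((\ln^{3/2}(1/\eps)+\ln(1/\delta))/\eps^2)$.
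\end{abstract}

\section{Introduction}
A principal who learns a contract from data must first decide what kind of contract to look for. Suppose a firm pays its sales force a flat commission and plans to revise the scheme after studying a sample of its employees. It could keep to commissions, add a bonus for reaching a quota, add several bonuses, or allow any increasing pay schedule. Richer schemes can earn more, and the firm would like to know how much more data each of them requires.

\citet{DFPS25} introduced a model for this question, and \citet{H26} answered it for commissions, that is, for linear contracts: $\Theta(\ln(1/\delta)/\eps^2)$ samples are necessary and sufficient. That result was put forward as a step towards the optimal sample complexity of other classes. In this paper, we identify the property of a class that determines its sample complexity.

The model is as follows. There are $m$ outcomes with known rewards $r\in[0,1]^m$, normalized so that $r_1=0$ and $r_m=1$. A \emph{contract} is a payment vector $t\in[0,1]^m$, and we assume throughout that the null outcome is unpaid, $t_1=0$. An agent \emph{type} $\theta$ is a finite list of actions, of any length. Action $a$ has an outcome distribution $f_a$ and a cost $c_a\geq0$, and some action has cost zero. Given $t$, the agent picks an action $a^*$ maximizing $f_a\cdot t-c_a$, with ties resolved in the principal's favor. The utilities of the agent and the principal are
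\[
V(\theta,t)=\max_a\,(f_a\cdot t-c_a),\qquad u_p(\theta,t)=f_{a^*}\cdot(r-t).
\]
Adding a constant to all costs does not affect the agent's choice, so in constructions we allow arbitrary real costs. We write $e_j$ for the point mass on outcome $j$.

For a distribution $\cD$ over types and a sample $S=(\theta_1,\ldots,\theta_s)\sim\cD^s$, let $u_p(\cD,t)$ and $u_p(S,t)$ be the expected and the empirical utility. We use the same convention for other functions of $\theta$. The \emph{sample complexity} $s_\cC(\eps,\delta)$ of a class $\cC$ is the least $s$ for which some algorithm, for every $\cD$, maps $S$ to a contract $t\in\cC$ that with probability at least $1-\delta$ is \emph{$\eps$-optimal}, meaning $u_p(\cD,t)\geq\sup_{t'\in\cC}u_p(\cD,t')-\eps$.

We call a nonempty class $\cC$ \emph{admissible} if it is closed under mixing with linear contracts:
\[
t\in\cC,\quad\alpha,\lambda\in[0,1]\quad\Longrightarrow\quad\lambda t+(1-\lambda)\alpha r\in\cC.
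\]
Every convex class containing the linear contracts is admissible, and so are non-convex classes such as a commission with $k$ bonuses. We measure the size of a class by how many different things it can make one agent do.

\begin{definition}[Incentive Dimension]\label{def:dim}
The class $\cC$ \emph{implements $N$ actions with margin $\nu>0$} if there are a type with $N$ actions and contracts $t^{(1)},\ldots,t^{(N)}\in\cC$ such that
\[
f_a\cdot t^{(a)}-c_a\geq f_b\cdot t^{(a)}-c_b+\nu\qquad\text{for all }b\neq a.
\]
The \emph{incentive dimension} $d_\cC(\nu)$ is the natural logarithm of the largest such $N$.
\end{definition}

The definition involves neither the principal's utility nor a distribution over types. Our main result is that it nevertheless determines the sample complexity. Here and below, $c$ and $C$ are positive universal constants that may change between occurrences.

\begin{theorem}[Main Result]\label{thm:main}
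For every $m$, every $r$, every admissible class $\cC$ and all $0<\eps,\delta\leq c$,
\[
\frac{c}{\eps^2}\Bigl(\sup_{\nu\geq C\eps^2}\nu\,d_\cC(\nu)+\ln\frac1\delta\Bigr)
\leq s_\cC(\eps,\delta)\leq
\frac{C}{\eps^2}\Bigl(\int_{c\eps^2}^1d_\cC(\nu)\ln^4\frac e\nu\,\mathrm d\nu+\ln\frac1\delta\Bigr).
\]
Algorithm~\ref{alg:eum} attains the upper bound. The lower bound also holds for algorithms that may output contracts outside $\cC$.
\end{theorem}

The integral is at most $O(\ln^5(1/\eps))\cdot\sup_{\nu\geq c\eps^2}\nu\,d_\cC(\nu)$. The two sides therefore agree up to a constant rescaling of $\eps$ and a factor $O(\ln^5(1/\eps))$, with no hidden dependence on the number of outcomes or actions. If $d_\cC(\nu)=O(\nu^{-p})$ for a fixed $p<1$, they agree up to a constant.

We next apply the theorem to some concrete classes. A \emph{commission with $k$ bonuses} is a contract $t_j=\alpha r_j+\sum_{l=1}^k\beta_l\one[r_j\geq z_l]$ with quotas $z_l\in(0,1]$ and nonnegative $\alpha,\beta_1,\ldots,\beta_k$ of sum at most one. A contract is \emph{monotone} if $t_j$ is a non-decreasing function of $r_j$, and \emph{doubly monotone} if the same is also true of $r_j-t_j$. The notation $\widetilde\Theta$ hides only powers of $\ln(1/\eps)$.

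\begin{corollary}\label{cor:examples}
Suppose that $r_1<\cdots<r_m$ and $\eps,\delta\leq c$. The sample complexity is
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item $\Theta(\ln(1/\delta)/\eps^2)$ for a commission with one bonus;
\item $\Theta((\ln m+\ln(1/\delta))/\eps^2)$ for a commission with two bonuses;
\item $\widetilde\Theta((\ln m+\ln(1/\delta))/\eps^2)$ for monotone contracts;
\item $\Theta(\ln(1/\delta)/\eps^2)$ for doubly monotone contracts that are convex in the reward;
\item $\widetilde\Theta(\eps^{-2/\beta}+\ln(1/\delta)/\eps^2)$ for contracts with $|t_i-t_j|\leq|r_i-r_j|^\beta$, where $\beta\in(0,1)$ is fixed, the rewards are equally spaced and $m\geq\eps^{-2/\beta}$.
\end{enumerate}
\end{corollary}

The borderline case of Theorem~\ref{thm:main} is $d_\cC(\nu)\asymp1/\nu$. This is the case of the doubly monotone contracts, the standard class in financial contracting since \citet{Innes90}. For this class we close the logarithmic gap.

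\begin{theorem}[Doubly Monotone Contracts]\label{thm:innes}
Let $\cC$ be the class of doubly monotone contracts and let $\eps,\delta\leq c$. For every $m$ and $r$,
\[
s_\cC(\eps,\delta)\leq C\,\frac{\ln^{3/2}(1/\eps)+\ln(1/\delta)}{\eps^2},
\]
and Algorithm~\ref{alg:eum} attains this bound. If the rewards are equally spaced and $m\geq1+1/\eps$, the bound is tight up to a constant factor, even for agents with two actions.
\end{theorem}

Since $\sup_\nu\nu\,d_\cC(\nu)=O(1)$ for this class, some logarithmic loss in the characterization is unavoidable.

For linear contracts, \citet{H26} proves uniform convergence at the same rate as learning. No other admissible class has uniform convergence at any rate, so our upper bounds need a different argument.

\begin{proposition}\label{prop:uc}
If an admissible class $\cC$ contains a non-linear contract, then for every $s$ there is a $\cD$ such that $\sup_{t\in\cC}|u_p(S,t)-u_p(\cD,t)|\geq1/8$ with probability at least $1/2$ over $S\sim\cD^s$.
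\end{proposition}

\subsection{Related Work}
Most work on learning contracts assumes that the principal sees only realized outcomes \citep{HSV16,CDK18,Zhu23,CCDH24,ASZ26}. In that setting, \citet{HSV16} study monotone contracts, and \citet{CDK18} study doubly monotone ones under the name monotone-smooth. We consider only the offline model of \citet{DFPS25}.

Several of our tools come from earlier work. Moving a contract towards $r$ to make incentives robust is a standard device \citep{DRT21,Zhu23}. The monotonicity along this path that we use extends a lemma of \citet{DEFK21} for linear contracts, which \citet{H26} combined with chaining. Our chaining uses code lengths, in the spirit of \citet{AB07}, and a negative offset, as in \citet{LRS15}. Definition~\ref{def:dim} resembles the convexified packing of \citet{AMST04}. The exponent in Theorem~\ref{thm:innes} comes from up-right matching \citep{Shor86,RT88,LS89}: our lower bound is a reduction to that theorem, and our upper bound uses a multiscale description of Lipschitz curves akin to those of \citet{CS91} and \citet{Jones90}. Proposition~\ref{prop:uc} parallels the failure of uniform laws for subdifferentials shown by \citet{TR25}.

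\subsection{Comparison to Previous Work}
\citet{DFPS25} show that all contracts in $[0,1]^m$ can be learned from $O((m\ln(1/\eps)+\ln(1/\delta))/\eps^2)$ samples, and that $\Omega((m+\ln(1/\delta))/\eps^2)$ are needed. Their general tool is the pseudo-dimension. It gives upper bounds but not a characterization, since it is infinite already for linear contracts when the number of actions is unbounded. Their pseudo-dimension lower bound uses types that are profitable on a prescribed subset of a grid, an idea that we also use.

For a general class, discretizing in the manner of \citet{Zhu23} and \citet{DFPS25} gives a bound of order $H(\eps^2)/\eps^2$, where $H(\nu)$ is the logarithm of the $\ell_\infty$ covering number. For doubly monotone contracts and large $m$ this is $\eps^{-4}$. Theorem~\ref{thm:main} improves on it in two ways. First, scale $\nu$ is discounted by a factor $\nu$, which saves up to a factor $\eps^2$. Second, $H$ is replaced by $d_\cC$, which can be much smaller. Indeed, $H(\nu)$ has order $\ln(m/\nu)$ for both one and two bonuses, whereas Corollary~\ref{cor:examples} separates these classes. To our knowledge, no lower bound for general classes was known, and neither were the rates in Corollary~\ref{cor:examples} and Theorem~\ref{thm:innes}. Like \citet{H26}, we study the number of samples and not the cost of maximizing the empirical utility.

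\section{Proof Overview and Formal Proofs}
We first describe the ideas. We then derive Corollary~\ref{cor:examples}, prove the two halves of Theorem~\ref{thm:main}, and prove Theorem~\ref{thm:innes}. Proposition~\ref{prop:uc} is proved in Appendix~\ref{app:uc}.

For $\gamma\in[0,1]$, let $t^\gamma=t+\gamma(r-t)$ be the contract in which the principal concedes a fraction $\gamma$ of her payoff to the agent. An admissible class is closed under this operation. All our upper bounds are for the following variant of Empirical Utility Maximization (EUM).

\begin{algorithm}[H]
\caption{EUM with a Concession}\label{alg:eum}
\begin{algorithmic}
\REQUIRE An oracle for $u_p(S,\cdot)$, and $\gamma=2^{-K}$, the largest power of two that is at most $c\eps$.
\STATE Find $\hat t\in\cC$ with $u_p(S,\hat t)\geq\sup_{t\in\cC}u_p(S,t)-\gamma$.
\STATE \textbf{Return} $\hat t^{\,\gamma}$.
\end{algorithmic}
\end{algorithm}

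The principal's utility is discontinuous in $t$, but it is the derivative at $0$ of the convex function $\gamma\mapsto V(\theta,t^\gamma)$, and $V$ is Lipschitz in $t$. We expand this derivative in second differences $D_k$ with step $2^{-k}$. Convexity makes each $D_k$ nonnegative. At an empirical maximizer, the empirical mean of $D_k$ is $O(2^{-k})$, because otherwise a concession of that size would be profitable. An error of $\nu$ in $V$ changes $D_k$ by $O(2^k\nu)$, and so contributes variance about $2^{-k}\cdot2^k\nu=\nu$. This explains the factor $\nu$ in Theorem~\ref{thm:main}. The final concession lets us stop the expansion at step $\eps$, so $V$ is needed only to accuracy $\eps^2$. To count the possible values of $V$ on a sample, we merge many agents into one, which leads to $d_\cC$.

For the lower bound, we take $N$ actions implemented with margin $\nu$ and make a random half of them more profitable for the principal by $\Delta\asymp\sqrt\nu$. A concession of order $\nu/\Delta$ could steer the agent to a profitable action, but it would cost as much as it gains. The principal must therefore find the action that is profitable most often, which takes $\Omega(\Delta^2\ln N/\eps^2)$ samples.

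\subsection{Proof of Corollary~\ref{cor:examples}}
We need two ways of estimating the incentive dimension. We say that $\cC$ \emph{$\nu$-shatters} functions $h_1,\ldots,h_v$ on $\cC$ if there are levels $z_l$ such that for every $B\subseteq[v]$, some $t^{(B)}\in\cC$ has $h_l(t^{(B)})\geq z_l+\nu$ for $l\in B$ and $h_l(t^{(B)})\leq z_l-\nu$ for $l\notin B$.

\begin{lemma}\label{lem:dim}
(i) The contracts in Definition~\ref{def:dim} are pairwise at $\ell_\infty$ distance at least $\nu$.

(ii) Let each of $h_1,\ldots,h_v$ be a maximum of finitely many functions $t\mapsto f\cdot t-z$, where $f$ is a distribution and $z\in\mathbb R$. If $\cC$ $\nu$-shatters $h_1,\ldots,h_v$, then $d_\cC(\nu/4)\geq v/8$.
\end{lemma}
\begin{proof}
Adding two of the inequalities in Definition~\ref{def:dim} gives $(f_a-f_b)\cdot(t^{(a)}-t^{(b)})\geq2\nu$. Since $\|f_a-f_b\|_1\leq2$, this proves (i).

For (ii), let $L_{B,l}$ be an affine piece of $h_l$ that attains the maximum at $t^{(B)}$ if $l\in B$, and let it be the constant $z_l=e_1\cdot t+z_l$ otherwise. The average $L_B=\frac1v\sum_lL_{B,l}$ has the form $f_B\cdot t-c_B$ for a distribution $f_B$, so it defines an action. For any $B'$, consider $L_{B,l}(t^{(B)})-L_{B',l}(t^{(B)})$. It is nonnegative if $l$ lies in both sets or in neither. If $l\in B\setminus B'$, it equals $h_l(t^{(B)})-z_l\geq\nu$. If $l\in B'\setminus B$, it is at least $z_l-h_l(t^{(B)})\geq\nu$. Hence
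\[
L_B(t^{(B)})\geq L_{B'}(t^{(B)})+\nu\,|B\triangle B'|/v.
\]
By the Gilbert--Varshamov bound, there are at least $e^{v/8}$ sets whose pairwise symmetric differences have size at least $v/4$. Their actions are implemented with margin $\nu/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
All five classes are admissible, so by Theorem~\ref{thm:main} it suffices to estimate $d_\cC$.

(a) Let $N$ actions be implemented with margin $\nu\leq1$. Group them by the commission rate of $t^{(a)}$, its bonus size, and the value $h_a=f_a\cdot t^{(a)}-c_a\in[0,1]$, each to within $\nu/4$. Suppose that $a\neq b$ share a group and that the quota of $t^{(a)}$ is at most that of $t^{(b)}$. Then $t^{(a)}\geq t^{(b)}-\nu/2$ in every coordinate, so
\[
h_a-\nu\geq f_b\cdot t^{(a)}-c_b\geq h_b-\nu/2\geq h_a-3\nu/4,
\]
a contradiction. Hence $d_\cC(\nu)\leq3\ln(5/\nu)$.

(b) Lemma~\ref{lem:dim}(i) gives $d_\cC(\nu)\leq2\ln m+O(\ln(e/\nu))$. Conversely, for $2\leq a\leq m/2$ put
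\[
t^{(a)}_j=\tfrac12\one[j\geq a]+\tfrac12\one[j\geq m+1-a],\qquad f_a=\tfrac12(e_a+e_{m+1-a}),\qquad c_a=0.
\]
Then $f_a\cdot t^{(a)}=3/4$ and $f_b\cdot t^{(a)}=1/2$ for $b\neq a$. Thus $d_\cC(1/4)\geq\ln(\lfloor m/2\rfloor-1)$ for $m\geq4$.

(c) The contracts just constructed are monotone. In the other direction, a monotone contract rounded down to multiples of $\nu$ is determined by $\lfloor1/\nu\rfloor$ thresholds. Lemma~\ref{lem:dim}(i) then gives $d_\cC(\nu)\leq\ln(m+1)/\nu$.

(d) Bounded convex $1$-Lipschitz functions on $[0,1]$ have sup-norm entropy $O(\nu^{-1/2})$ \citep{Bro76}, so $d_\cC(\nu)=O(\nu^{-1/2})$.

(e) Bounded $\beta$-H\"older functions on $[0,1]$ have sup-norm entropy $O(\nu^{-1/\beta})$ \citep{KT59}, so $d_\cC(\nu)=O(\nu^{-1/\beta})$. For $\nu=4C\eps^2$, choose $v=\Omega(\nu^{-1/\beta})$ outcomes whose rewards $y_l$ are at least $(2\nu)^{1/\beta}$ from each other and from $0$. The contracts $t_j=\max_{l\in B}(2\nu-|r_j-y_l|^\beta)_+$, with $t=0$ for empty $B$, $\nu$-shatter the payments at these outcomes. Lemma~\ref{lem:dim}(ii) gives $d_\cC(C\eps^2)=\Omega(\eps^{-2/\beta})$.
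\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}
Fix types $S=(\theta_1,\ldots,\theta_s)$. For $j\geq1$, let $T_j(t)$ be the table with entries $V(\theta_i,t^\xi)$, whose rows are indexed by $i\in[s]$ and whose $j+2$ columns are indexed by $\xi\in\{0,1,\frac12,\ldots,2^{-j}\}$. A \emph{level-$j$ code} consists of a prefix-free set of binary words, a real table for each word, and an assignment of a word to every $t\in\cC$. We require that the table assigned to $t$ is entrywise within $2^{-j}$ of $T_j(t)$, except in at most $4^{-j}s$ rows, which we call \emph{bad}. The length of the word of $t$ is denoted by $\ell_j(t)$.

The upper bound follows from two lemmas. The first turns short codes into a learning guarantee, and the second builds codes from the incentive dimension.

\begin{lemma}\label{lem:chain}
Let $\cC$ be admissible and $\gamma=2^{-K}$ with $K\geq1$. Let $\rho_0\geq\cdots\geq\rho_{2K}>0$ satisfy $\sum_j\rho_j\leq1$ and $\rho_j\geq\rho_{j-1}/4$. Suppose that every $S$ has codes of levels $1,\ldots,2K$ with
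\[
\sum_{j=1}^{2K}\frac{2^{-j}\ell_j(t)}{\rho_j}\leq\Gamma\qquad\text{for all }t\in\cC.
\]
If $s\geq(\Gamma+\ln(2/\delta))/\gamma^2$, then Algorithm~\ref{alg:eum} returns a $C\gamma$-optimal contract with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:code}
For every $S$ and $j\geq1$, there is a level-$j$ code with $\ell_j(t)\leq1+Cj^2d_\cC(c2^{-j})$ for all $t\in\cC$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:chain} with $\rho_j=1/(2(j+1)^2)$ and the codes of Lemma~\ref{lem:code}. This gives $\Gamma=O(1+\sum_{j\leq2K}2^{-j}j^4d_\cC(c2^{-j}))$. Since $d_\cC$ is non-increasing, the $j$th summand is at most a constant times the integral of $d_\cC(\nu)\ln^4(e/\nu)$ over $[c2^{-j-1},c2^{-j}]$. As $2^{-2K}=\gamma^2\asymp\eps^2$, the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
\emph{Step 1: second differences.} For fixed $\theta$ and $t$, the function
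\[
\varphi(\xi)=V(\theta,t^\xi)=\max_a\bigl(f_a\cdot t-c_a+\xi f_a\cdot(r-t)\bigr)
\]
is convex, with slopes in $[-1,1]$. For $\xi<1$, the tie-breaking rule selects the largest slope among the maximizers. Thus $u_p(\theta,t^\xi)=(1-\xi)\varphi'(\xi)$, where $\varphi'$ is the right derivative. The secant slope $g_\xi(\theta,t)=(\varphi(\xi)-\varphi(0))/\xi$ lies between $\varphi'(0)$ and $\varphi'(\xi)$, so
\begin{equation}\label{eq:sandwich}
u_p(\theta,t)\leq g_\xi(\theta,t)\leq u_p(\theta,t^\xi)+\xi.
\end{equation}
This also holds for $\xi=1$, because $g_1\leq1$ and $u_p(\theta,r)=0$. Define $D_0=1-g_1$ and, for $1\leq k\leq K$,
\[
D_k=g_{2^{1-k}}-g_{2^{-k}}=2^{k-1}\bigl(\varphi(2^{1-k})-2\varphi(2^{-k})+\varphi(0)\bigr).
\]
These functions of $(\theta,t)$ are nonnegative, and $\sum_{k=0}^KD_k=1-g_\gamma\leq2$. By \eqref{eq:sandwich}, admissibility and the choice of $\hat t$, for $k\geq1$,
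\begin{equation}\label{eq:local}
D_k(S,\hat t)\leq u_p(S,\hat t^{\,2^{1-k}})+2^{1-k}-u_p(S,\hat t)\leq\gamma+2^{1-k}\leq3\cdot2^{-k}.
\end{equation}
The final bound is trivially true for $k=0$ as well.

\emph{Step 2: reduction to an offset process.} Put $b_k=\gamma2^k\rho_k\leq1$ and
\[
F=\sum_{k=0}^K(1+b_k)D_k\in[0,4],\qquad G=\sum_{k=0}^Kb_kD_k\in[0,2].
\]
Then $F-G=1-g_\gamma$, and \eqref{eq:local} gives $G(S,\hat t)\leq3\gamma$. Let
\[
Z=\sup_{t\in\cC}\bigl[(F-G)(\cD,t)-(F+G)(S,t)\bigr].
\]
By definition, $g_\gamma(\cD,\hat t)\geq g_\gamma(S,\hat t)-2G(S,\hat t)-Z$. Both sides of \eqref{eq:sandwich} now give
\begin{equation}\label{eq:reduction}
u_p(\cD,\hat t^{\,\gamma})\geq g_\gamma(\cD,\hat t)-\gamma\geq u_p(S,\hat t)-7\gamma-Z\geq u_p(S,t^*)-8\gamma-Z,
\end{equation}
where $t^*\in\cC$ is a fixed $\gamma$-optimal contract. By Hoeffding's inequality, $u_p(S,t^*)\geq u_p(\cD,t^*)-C\gamma$ with probability at least $1-\delta/2$. Changing one sample changes $Z$ by at most $6/s$, so by McDiarmid's inequality $Z\leq\E Z+C\gamma$ with probability at least $1-\delta/2$. It remains to prove $\E Z\leq C\gamma$.

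Replace $\cD$ in the definition of $Z$ by an independent sample $S'$, which can only increase the expectation. The term $G(S,t)+G(S',t)$ is invariant under swapping $\theta_i$ and $\theta_i'$. Symmetrizing with independent uniform signs $\sigma_i$ therefore yields
\begin{equation}\label{eq:symm}
\E Z\leq2\,\E_S\E_\sigma\sup_{t\in\cC}\Bigl[\frac1s\sum_{i=1}^s\sigma_iF(\theta_i,t)-G(S,t)\Bigr].
\end{equation}
We fix $S$ and its codes, and bound the inner expectation.

\emph{Step 3: approximations.} Let $\eta_{k,j}=2^{k-j+1}$. For $j\geq1$ and $k\leq\min\{j,K\}$, substitute the level-$j$ table assigned to $t$ into the formula for $D_k$. The result $\widetilde D_{k,j}$ is within $\eta_{k,j}$ of $D_k$ on every row that is not bad. Set
\[
D_{k,j}=\widetilde D_{k,j}\,\one[\widetilde D_{k,j}>2\eta_{k,j}].
\]
If $k>j$ or $j=0$, set $D_{k,j}=0$, and note that then $D_k\leq2\leq\eta_{k,j}$. Level $0$ has no bad rows, and we put $\ell_0=0$. In all cases, on rows that are not bad at level $j$,
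\begin{equation}\label{eq:approx}
|D_{k,j}-D_k|\leq3\eta_{k,j},\qquad\text{and}\qquad D_{k,j}=0\text{ unless }D_k>\eta_{k,j}.
\end{equation}
Let $F_j=\min\{4,\sum_k(1+b_k)D_{k,j}\}$ and $W_j=F_j-F_{j-1}$. Then $F_0=0$, and the vector $(W_j(\theta_i,t))_{i\in[s]}$ is determined by the words of $t$ at levels $j-1$ and $j$. By \eqref{eq:approx},
\begin{equation}\label{eq:remainder}
|F-F_{2K}|(S,t)\leq6\sum_{k=0}^K\eta_{k,2K}+4\cdot4^{-2K}\leq25\gamma.
\end{equation}

\emph{Step 4: the offset pays for the variance.} On a row that is bad at neither level $j-1$ nor level $j$, \eqref{eq:approx} gives $|W_j|\leq18\sum_k\eta_{k,j}\one[D_k>\eta_{k,j}]$. The nonzero terms of this sum are distinct powers of two, so the sum is at most twice its largest term. Hence
\[
W_j^2\leq36^2\sum_k\eta_{k,j}^2\one[D_k>\eta_{k,j}].
\]
Let $\kappa=1/(2\cdot36^2)$ and $\lambda_j=\kappa\gamma2^j\rho_j$. If $D_k>\eta_{k,j}$, then $j>k$, so $\rho_j\leq\rho_k$ and $\lambda_j\eta_{k,j}\leq2\kappa b_k$. Moreover, $\sum_j\eta_{k,j}\one[D_k>\eta_{k,j}]\leq2D_k$. Therefore
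\[
\sum_j\frac{\lambda_j}2\cdot36^2\sum_k\eta_{k,j}^2\one[D_k>\eta_{k,j}]\leq2\cdot36^2\kappa\sum_kb_kD_k=G.
\]
At most $5\cdot4^{-j}s$ rows are bad at level $j-1$ or $j$, and on them $W_j^2\leq16$. Averaging over the rows gives
\begin{equation}\label{eq:variance}
\sum_{j=1}^{2K}\frac{\lambda_j}{2s}\sum_{i=1}^sW_j(\theta_i,t)^2\leq G(S,t)+40\sum_{j=1}^{2K}\lambda_j4^{-j}\leq G(S,t)+\gamma.
\end{equation}

\emph{Step 5: chaining.} Define
\[
Y_j=\sup_{t\in\cC}\Bigl[\lambda_j\sum_i\sigma_iW_j(\theta_i,t)-\frac{\lambda_j^2}2\sum_iW_j(\theta_i,t)^2-\ell_j(t)-\ell_{j-1}(t)\Bigr].
\]
For a fixed vector $w$, we have $\E\exp(\lambda\sum_i\sigma_iw_i-\lambda^2\|w\|_2^2/2)\leq1$. Summing over pairs of words and applying Kraft's inequality gives $\E e^{Y_j}\leq1$, and so $\E Y_j\leq0$. Writing $F=(F-F_{2K})+\sum_jW_j$ and using \eqref{eq:remainder} and \eqref{eq:variance}, we obtain for every $t\in\cC$ that
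\[
\frac1s\sum_i\sigma_iF(\theta_i,t)-G(S,t)\leq26\gamma+\sum_{j=1}^{2K}\frac{Y_j+\ell_j(t)+\ell_{j-1}(t)}{\lambda_js}
\leq26\gamma+\frac{3\Gamma}{\kappa\gamma s}+\sum_{j=1}^{2K}\frac{Y_j}{\lambda_js},
\]
where the last step uses $\lambda_j\geq\lambda_{j-1}/2$. Since $s\geq\Gamma/\gamma^2$, \eqref{eq:symm} gives $\E Z\leq C\gamma$, and \eqref{eq:reduction} completes the proof.
\end{proof}

For Lemma~\ref{lem:code}, we use the following consequence of inequality (1.4) of \citet{RV06}.

\begin{fact}\label{fact:rv}
Let $\nu\leq1/2$. If $N\geq2$ vectors in $[0,1]^n$ are pairwise more than $\nu$ apart in $\ell_\infty$, then they $c\nu$-shatter a set of $v\geq1$ coordinates with $\ln N\leq Cv\ln^2(en/(v\nu))$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $\nu=2^{-j}$ and $q=4^{-j}/(j+2)$. Take a maximal family of contracts in $\cC$ such that the tables $T_j$ of any two differ by more than $\nu$ in more than a $q$ fraction of the entries. The tables have entries in $[0,1]$, so the family has a finite size $N$. By maximality, every $T_j(t)$ is within $\nu$ of the table of some member outside $qs(j+2)=4^{-j}s$ entries. The indices of the members thus form a level-$j$ code of length $\lceil\log_2N\rceil$. We may assume $N\geq2$.

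Sample $n=\lceil2\ln N/q\rceil$ entries independently and uniformly. Since $\binom N2(1-q)^n<1$, some such sample separates every pair of members by more than $\nu$. By Fact~\ref{fact:rv}, $\cC$ $c\nu$-shatters $v$ entries, where $y=(\ln N)/v$ satisfies $y\leq C\ln^2(4ey/(q\nu))$. This implies $y=O(\ln^2(1/(q\nu)))=O(j^2)$.

Because $t_1=0$, each entry can be written as
\[
V(\theta_i,t^\xi)=\max_a\bigl[((1-\xi)f_a+\xi e_1)\cdot t-(c_a-\xi f_a\cdot r)\bigr].
\]
So Lemma~\ref{lem:dim}(ii) applies and gives $v\leq8d_\cC(c\nu/4)$. Hence $\ln N\leq Cj^2d_\cC(c2^{-j})$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}
For $z\in\{0,1/2\}$, let $\theta^z$ be the type with the two actions $(e_1,0)$ and $(e_m,z)$. It gives the principal utility $(1-t_m)\one[t_m\geq z]$. Suppose the type is $\theta^0$ with probability $1/2\pm2\eps$ and $\theta^{1/2}$ otherwise. Since $0$ and $r/2$ belong to $\cC$, an $\eps$-optimal contract must have $t_m<1/2$ for the sign $+$, and $t_m\geq1/2$ for the sign $-$. A learner thus distinguishes two coins of bias $\pm2\eps$, so its sample size satisfies
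\begin{equation}\label{eq:coin}
s\geq c\ln(1/\delta)/\eps^2,
\end{equation}
as in \citet[Theorem 5.9]{DFPS25}. The lower bound in Theorem~\ref{thm:main} is a weighted average of \eqref{eq:coin} and the next lemma. Only $\nu\leq1$ matters, since $d_\cC(\nu)=0$ for $\nu>1$ by Lemma~\ref{lem:dim}(i).

\begin{lemma}\label{lem:lower}
Let $\cC$ be admissible and $2^{13}\eps^2\leq\nu\leq1$. An algorithm that for every $\cD$ outputs an $\eps$-optimal contract, in $\cC$ or not, with probability at least $1/2$ needs $s\geq(\nu\,d_\cC(\nu)-5)/(2^{13}\eps^2)$ samples.
\end{lemma}
\begin{proof}
\emph{Step 1: normalizing the contracts.} Take $e^{d_\cC(\nu)}$ actions and contracts as in Definition~\ref{def:dim}, and let $h_a=f_a\cdot t^{(a)}-c_a\in[0,1]$. By the pigeonhole principle, we can keep $N\geq e^{d_\cC(\nu)}\nu^2/25$ of them on which each of $h_a$ and $t_m^{(a)}$ varies by at most $\nu/4$. For $b\neq a$, we then have $f_b\cdot(t^{(a)}-t^{(b)})\leq h_a-\nu-h_b\leq-3\nu/4$. The contracts
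\[
\tau^{(a)}=\tfrac12t^{(a)}+\tfrac12(1-t_m^{(a)})\,r
\]
belong to $\cC$ and satisfy
\begin{equation}\label{eq:normalized}
\tau_m^{(a)}=1/2,\qquad f_b\cdot(\tau^{(a)}-\tau^{(b)})\leq-3\nu/8+\nu/8=-\nu/4\quad(b\neq a).
\end{equation}

\emph{Step 2: the types.} Put $\Delta=\sqrt{\nu/128}\leq1/4$ and $\mu=2\Delta^2=\nu/64$. The entries of $r-\tau^{(a)}$ lie in $[-1/2,1]$, so $q_a=(1-f_a\cdot(r-\tau^{(a)}))/4$ lies in $[0,3/8]$. Hence the following are distributions:
\[
p_0=\tfrac14e_m+\tfrac34e_1,\qquad p_a=\tfrac18f_a+q_ae_m+(\tfrac78-q_a)e_1,\qquad p_a^+=p_a+2\Delta(e_m-e_1).
\]
Let $y_a(t)=(p_0-p_a)\cdot(r-t)$. The choice of $q_a$ and \eqref{eq:normalized} give
\begin{equation}\label{eq:y}
y_a(\tau^{(a)})=0,\qquad y_b(\tau^{(a)})=\tfrac18f_b\cdot(\tau^{(a)}-\tau^{(b)})\leq-2\mu\quad(b\neq a).
\end{equation}
We specify an action by its distribution $p$ and its welfare $w$, so that its cost is $p\cdot r-w$. For $A\subseteq[N]$, the type $\theta_A$ has the actions below. The last column is the agent's utility $U$ under $t$ relative to the default action, with $\zeta=2t_m-1$.
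\[
\begin{array}{l|c|c|c}
\text{action}&p&w&U\\\hline
\text{default}&p_0&0&0\\
\text{high action }a\in A&p_a^+&\Delta&y_a(t)+\Delta\zeta\\
\text{low action }a\notin A&p_a&\mu&y_a(t)+\mu
\end{array}
\]
Let $R_A(t)$ be $w-U$ for the chosen action. Since $p_0\cdot(r-t)=(1-\zeta)/8$,
\[
u_p(\theta_A,t)=(1-\zeta)/8+R_A(t).
\]
The chosen action has $U\geq0$, so always $R_A(t)\leq\Delta$. By \eqref{eq:y} and the tie-breaking rule, $R_A(\tau^{(a)})=\Delta\one[a\in A]$.

\emph{Step 3: no other contract does better.} Let $A$ be random with $\pi_a=\Pr[a\in A]\geq1/2$ for all $a$. For a contract $t$, let $a(t)$ be the first index maximizing $y_a(t)$, and let $y^*$ be the maximum. We claim that
\begin{equation}\label{eq:dominate}
\E R_A(t)\leq\Delta\pi_{a(t)}+\zeta_+/2.
\end{equation}
If $\Delta\zeta\geq\mu$, then $\zeta/2\geq\Delta\geq R_A(t)$. If $y^*+\Delta\zeta<0$, no high action is chosen, and $R_A(t)\leq\mu\leq\Delta/2$. In the remaining case, $0\leq y^*+\Delta\zeta<y^*+\mu$. Then, whenever $a(t)\notin A$, the agent chooses a low action with $U=y^*+\mu$, so that $R_A(t)=-y^*\leq\Delta\zeta\leq\zeta_+/2$. Together with $R_A(t)\leq\Delta$, this proves \eqref{eq:dominate}.

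Let $\cD$ produce $\theta_A$ with probability $1/2$ and $\theta^{1/2}$ otherwise. Then
\begin{equation}\label{eq:value}
u_p(\cD,t)=\frac{1-\zeta}4\one[\zeta\geq0]+\frac{1-\zeta}{16}+\frac{\E R_A(t)}2\leq\frac5{16}+\frac\Delta2\pi_{a(t)},
\end{equation}
as one checks separately for $\zeta\geq0$ and $-1\leq\zeta<0$. Also, $u_p(\cD,\tau^{(a)})=5/16+\Delta\pi_a/2$.

\emph{Step 4: testing.} Let $\eta=4\eps/\Delta$, which is at most $1/2$ by assumption. For $b\in[N]$, let $\cD_b$ be the distribution above when the events $a\in A$ are independent, with $\pi_b=1/2+\eta$ and all other $\pi_a=1/2$. By \eqref{eq:value}, any $t$ with $a(t)\neq b$ is worse than $\tau^{(b)}$ by at least $2\eps$. So the algorithm identifies $b$ with probability at least $1/2$. The Kullback--Leibler divergence of $\cD_b$ from the distribution with all $\pi_a=1/2$ is at most $2\eta^2$. Fano's inequality gives $\frac12\ln N\leq2s\eta^2+\ln2$, and therefore
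\[
s\geq\frac{\ln(N/4)}{4\eta^2}\geq\frac{\nu\,d_\cC(\nu)-\nu\ln(100/\nu^2)}{2^{13}\eps^2}\geq\frac{\nu\,d_\cC(\nu)-5}{2^{13}\eps^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:innes}}
Codes of fixed length $O(2^j)$ would give $\sum_{j\leq J}2^{-j}\ell_j=O(J)$. A Lipschitz function cannot bend substantially everywhere at every scale, and codes of variable length can take advantage of this.

\begin{lemma}\label{lem:lip}
For the doubly monotone contracts, every $S$ has codes with $\sum_{j=1}^J2^{-j}\ell_j(t)\leq C\sqrt J$ for all $t$ and all $J\geq1$.
\end{lemma}

The upper bound in Theorem~\ref{thm:innes} follows from Lemmas~\ref{lem:chain} and~\ref{lem:lip} with $\rho_j=1/(2K+1)$, which gives $\Gamma=O(K^{3/2})$.

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Write $t_i=\psi(r_i)$, where $\psi$ is $1$-Lipschitz on $[0,1]$ and $\psi(0)=0$. For a dyadic interval $I$, let $\alpha_I$ be the value of $\psi$ at the midpoint minus the average of its values at the endpoints. Then $|\alpha_I|\leq|I|/2$. The numbers $2\alpha_I/\sqrt{|I|}$ are the Haar coefficients of $\psi'$, so $\sum_I\alpha_I^2/|I|\leq1/4$. Let $\mathcal I_l(I)$ be the set of dyadic subintervals of $I$ of length $2^{-l}|I|$, and put
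\[
\beta_I=\sum_{l\geq0}\max_{I'\in\mathcal I_l(I)}|\alpha_{I'}|\leq|I|.
\]
Comparing successive dyadic interpolants shows that $\psi$ is within $\beta_I$ of its chord on $I$. By Cauchy--Schwarz,
\[
\frac{\beta_I^2}{|I|}\leq C\sum_{l\geq0}2^{l/2}\sum_{I'\in\mathcal I_l(I)}\frac{\alpha_{I'}^2}{|I|}=C\sum_{l\geq0}2^{-l/2}\sum_{I'\in\mathcal I_l(I)}\frac{\alpha_{I'}^2}{|I'|}.
\]
Summing over $I$ gives $\sum_I\beta_I^2/|I|\leq C$. A second application of Cauchy--Schwarz yields
\begin{equation}\label{eq:beta}
\sum_{|I|\geq2^{-J}}\beta_I\leq C\Bigl(\sum_{|I|\geq2^{-J}}|I|\Bigr)^{1/2}=C\sqrt{J+1}.
\end{equation}

For level $j$, let $\nu=2^{-j}$. Starting from $[0,1]$, recursively halve every interval $I$ with $\beta_I>\nu/2$. Round the values of $\psi$ at the resulting endpoints to the nearest multiple of $\nu$, and interpolate linearly. The result is within $\nu$ of $\psi$. The entries of $T_j(t)$ are $1$-Lipschitz in $t$ with respect to $\ell_\infty$, so this approximation determines a table without bad rows.

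We encode the approximation as follows. The rounded value at $1$ takes $j+1$ bits. Then, in depth-first order, one bit per visited interval says whether it is halved. For a halved interval $I$, we record the rounded midpoint value minus the average of the rounded endpoint values. This equals $z\nu/2$ for an integer $z$ with $|z|\leq2\beta_I/\nu+2$, so a self-delimiting encoding takes $O(\ln(2+|z|))=O(\sqrt{\beta_I/\nu})$ bits. The words are prefix-free, and
\[
\ell_j(t)\leq Cj+C\sum_{I:\,\beta_I>2^{-j-1}}\sqrt{2^j\beta_I}.
\]
For $j\leq J$, only intervals with $|I|\geq2^{-J}$ appear here. Hence
\[
\sum_{j=1}^J2^{-j}\ell_j(t)\leq C+C\sum_{|I|\geq2^{-J}}\ \sum_{j:\,2^{-j}<2\beta_I}\sqrt{2^{-j}\beta_I}\leq C+C\sum_{|I|\geq2^{-J}}\beta_I,
\]
and \eqref{eq:beta} finishes the proof.
\end{proof}

For the lower bound, call a subset of a square \emph{monotone} if it is closed under moving up and to the left within the square. The following is the up-right matching theorem \citep{Shor86,RT88,LS89}, in the dual form given by Hall's theorem.

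\begin{fact}\label{fact:match}
Let $X_1,\ldots,X_N,X_1',\ldots,X_N'$ be independent uniform points in a square, with $N\geq2$. Then $\E\sup_A\sum_i(\one[X_i\in A]-\one[X_i'\in A])=\Theta(\sqrt N\ln^{3/4}N)$, where $A$ ranges over the monotone sets.
\end{fact}

Let $P$ be the uniform distribution on the square, and let $M_N=\sup_A\sum_{i\leq N}(\one[X_i\in A]-P(A))$. The expectation in Fact~\ref{fact:match} is at least $\E M_N$ by Jensen's inequality. It is at most $2\E M_N$, because reflection in the center maps complements of monotone sets to monotone sets. Thus
\begin{equation}\label{eq:match}
\E M_N=\Theta(\sqrt N\ln^{3/4}N).
\end{equation}
Monotone sets have null boundaries, so the supremum defining $M_N$ may be restricted to closed sets.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:innes}]
By \eqref{eq:coin}, it suffices to prove $s\geq c\ln^{3/2}(1/\eps)/\eps^2$. Let $\cX$ be the set of non-decreasing $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. We identify a doubly monotone contract $t$ with the piecewise linear $x\in\cX$ that interpolates $x(r_j)=r_j-t_j$.

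\emph{The types.} For $y\in[1/2,1]$ and $v\in[1/4,1/2]$, define a type with two actions. The first is $(e_1,0)$. The second costs $(y-v)/(4v)$. With probability $1/(4v)$, it draws one of the two outcomes whose rewards are adjacent to $y$, so that the mean reward is $y$. Otherwise it produces outcome $1$. The agent takes the second action exactly when $x(y)\leq v$, so the principal's utility is
\[
u_x(y,v)=\frac{x(y)}{4v}\one[x(y)\leq v]=\frac14\one[x(y)\leq v]-\frac14h_x(y,v),\qquad h_x(y,v)=\Bigl(1-\frac{x(y)}v\Bigr)_+.
\]
We use this formula for every $x\in\cX$.

\emph{The distribution.} Let $q=1/(1+\ln2)$. Under the distribution $Q$, let $y$ be uniform, and independently let $v$ have density $q/v$ together with an atom of mass $q$ at $1/2$. For $z\in[1/4,1/2]$,
\[
\E_Q\Bigl[\frac z{4v}\one[z\leq v]\Bigr]=\frac z4\Bigl(q\Bigl(\frac1z-2\Bigr)+2q\Bigr)=\frac q4,
\]
and for other $z$ the expectation is smaller. So $\E_Qu_x\leq q/4$, with equality if $x$ maps $[1/2,1]$ into $[1/4,1/2]$.

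Let $P$ be the distribution under which $(y-v,v)$ is uniform on the square $[1/4,1/2]^2$, and identify the types in its support with points of this square. The density of $P$ is $16$, while $Q$ has density $2q/v>2$, so $Q\geq P/8$. Draw $X_1,\ldots,X_N$ from $P$, let $P_N$ be their empirical distribution, and define the random distribution
\[
\cD=Q+(P_N-P)/8.
\]
Let $A_x$ be the part of the square where $x(y)\leq v$. It is a monotone set, because $x$ is non-decreasing and $1$-Lipschitz. We have
\begin{equation}\label{eq:disc}
\Bigl|\E_\cD u_x-\E_Qu_x-\tfrac1{32}(P_N-P)(A_x)\Bigr|\leq E_N:=\sup_{x'\in\cX}|\E_{P_N}h_{x'}-\E_Ph_{x'}|.
\end{equation}
The functions $h_x$ have sup-norm entropy $O(1/\nu)$, so Dudley's entropy bound gives $\E E_N\leq C/\sqrt N$.

\emph{The optimum is large.} For a closed monotone set $A$, define
\[
x_A(y)=\min\Bigl\{y,\ \tfrac12,\ \min_{(z,w)\in A}\max\{w,y-z\}\Bigr\}.
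\]
This function lies in $\cX$ and maps $[1/2,1]$ into $[1/4,1/2]$. Its set $A_{x_A}$ agrees with $A$ off the line $v=1/2$. The interpolant of $(x_A-\eps)_+$ at the rewards corresponds to a doubly monotone contract. Since the rewards are at most $\eps$ apart, this interpolant lies between $x_A-2\eps$ and $x_A$ on $[1/2,1]$, so it earns at least $u_{x_A}-2\eps$ from every type. By \eqref{eq:disc},
\begin{equation}\label{eq:opt}
\sup_{t\in\cC}u_p(\cD,t)\geq\frac q4+\frac{M_N}{32N}-E_N-2\eps.
\end{equation}

\emph{The learner falls short.} Each sample comes either from a fixed distribution, proportional to $Q-P/8$, or is $X_i$ for a uniform index $i$. Let $I$ be the set of indices drawn, and let $\hat x$ be the learner's output. Then $|I|\leq s$, and $I$ is independent of the points. Split
\[
N(P_N-P)(A_{\hat x})=\sum_{i\in I}\bigl(\one[X_i\in A_{\hat x}]-P(A_{\hat x})\bigr)+\sum_{i\notin I}\bigl(\one[X_i\in A_{\hat x}]-P(A_{\hat x})\bigr).
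\]
Given $I$, the first sum is at most a nonnegative variable distributed as $M_{|I|}$. Given $I$ and $\hat x$, the points with $i\notin I$ are still independent draws from $P$, so the second sum has mean zero and variance at most $N$. By \eqref{eq:match} and the inequalities of Markov, Chebyshev and McDiarmid, with probability at least $9/10$ we have simultaneously
\[
N(P_N-P)(A_{\hat x})\leq C\sqrt s\ln^{3/4}s+C\sqrt N,\qquad M_N\geq c\sqrt N\ln^{3/4}N-C\sqrt N,\qquad E_N\leq C/\sqrt N.
\]
Take $N$ to be a sufficiently large constant multiple of $s$. By \eqref{eq:coin}, we may assume that $s$ exceeds any given constant. On this event, \eqref{eq:disc} and \eqref{eq:opt} show that the learner loses at least $c\ln^{3/4}s/\sqrt s-2\eps$. By averaging, for some fixed $\cD$ the learner suffers this loss with probability at least $9/10$. A successful learner must therefore have $c\ln^{3/4}s/\sqrt s\leq3\eps$, which implies $s\geq c\ln^{3/2}(1/\eps)/\eps^2$.
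\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:uc}}\label{app:uc}
Let $t\in\cC$ be non-linear. Then $t_j\neq t_mr_j$ for some $j\notin\{1,m\}$. For $y\in[0,1/2]$, the contract $yt+(1/2-yt_m)r$ lies in $\cC$ and pays $1/2$ on outcome $m$. Different values of $y$ give different payments on outcome $j$. Choose $N=2^s$ of these contracts, $\tau^{(1)},\ldots,\tau^{(N)}$, and let $z_a=\tau_j^{(a)}$.

For $A\subseteq[N]$, let $\theta_A$ have $N$ actions. Action $a$ puts mass $z_a/2$ on outcome $j$, mass $\one[a\in A]/2$ on outcome $m$, and the remaining mass on outcome $1$. Its cost is $(z_a^2+\one[a\in A])/4$. Under $\tau^{(b)}$, action $a$ gives the agent $(z_b^2-(z_a-z_b)^2)/4$, so the unique best response is $b$. Thus
\[
u_p(\theta_A,\tau^{(b)})=\tfrac12z_b(r_j-z_b)+\tfrac14\one[b\in A].
\]
Let $\cD$ be the law of $\theta_A$ for a uniformly random $A$. With probability $1-(1-2^{-s})^N\geq1/2$, some $b$ belongs to all $s$ sampled sets. For this $b$, we have $u_p(S,\tau^{(b)})-u_p(\cD,\tau^{(b)})=1/8$.\qed

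\end{document}
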